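# Low-frequency power spectrum and form factor in generic rectangular billiards

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riser and Kanzieper determined the power spectrum $S(\omega)$ and the form factor of truncated spectra of random diagonal matrices, and gave numerical evidence that integrable billiards obey the same laws. We prove low-frequency laws for rectangular billiards themselves, for $L$ consecutive levels near level number $N$. For almost every aspect ratio and $N^{2/9+\epsilon}\le L\le N^{1-\epsilon}$, we find the average of $\omega^2S(\omega)$ over frequency bands well above $1/\min(L,\sqrt N)$ and below $N^{-2/9-\epsilon}$. It tends to $2$ if $L\ll\sqrt N$ and to $1$ if $L\gg\sqrt N$, so both disputed laws occur. After averaging over the aspect ratio, we also obtain the form factor up to finite times for $N^{2/9+\epsilon}\le L\lesssim\sqrt N$, and prove that the form factor approximation fails when $N^{4/9+\epsilon}\le L\ll\sqrt N$. For random quasi-periodic boundary conditions, the exponents $2/9$ and $4/9$ can be replaced by $0$.

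## 1. Introduction

According to Berry and Tabor [1], the high-lying levels of a generic integrable system fluctuate like independent random points. One test of this picture is the power spectrum [2, 3], which treats the ordered levels as a time series. Since measured spectra are finite, it has to be defined for a truncated sequence.

**Definition 1.1.** Let $\varepsilon_1<\varepsilon_2<\cdots$ be an unfolded spectrum, deterministic or random, and let $M$ be uniform on $\{N+1,\dots,2N\}$. Put $u_j=\varepsilon_{M+j}-\varepsilon_M-j$. The power spectrum and the form factor of a sequence of length $L$ are
$$S_L(\omega)=\frac1L\operatorname{var}\Big[\sum_{j=1}^Lu_je^{i\omega j}\Big],\qquad K_L(\tau)=\frac1L\operatorname{var}\Big[\sum_{j=1}^Le^{2\pi i\tau(j+u_j)}\Big].$$
The variance and the mean $\langle\cdot\rangle$ refer to $M$ and to the ensemble, if there is one. For a fixed $\varsigma>0$, we write $\{f\}_\eta$ for the average of $f(\omega)$ over the band $[\eta,(1+\varsigma)\eta]$. ■

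These are the tuned statistics of Riser and Kanzieper [4]. The *form factor approximation* [5] asserts that $\omega^2S_L(\omega)\approx K_L(\omega/2\pi)$ for $\omega\ll1$. It predicts the "1/4 law" $S\approx1/(4\sin^2(\omega/2))$, whereas independent exponential spacings give the "1/2 law" $S\approx1/(2\sin^2(\omega/2))$ [6].

For random diagonal matrices (RDM) of which a fraction $\alpha_L$ of the spectrum is retained, Ref. [4] proves that
$$\omega^2S_L\to2-\alpha_L\quad(L^{-1}\ll\omega\ll1),\qquad K_L\Big(\frac{\mathcal T}{\sqrt L}\Big)\to1+\frac{1-e^{-4\pi^2\mathcal T^2(1-\alpha_L)}}{4\pi^2\mathcal T^2}.\tag{1.1}$$
The approximation therefore fails when $\alpha_L<1$. The claim that billiards behave as in the case $\alpha_L=0$ was supported there by simulations. Related formulas for independent spacings appear in Refs. [7, 8], and the latter shows that re-unfolding turns the 1/2 law into the 1/4 law.

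The rigorous results on billiards and flat tori known to us concern windows of fixed *energy*. They include Poisson pair correlation [9–11], the number variance and its saturation [12] as predicted by Berry [13], and central limit theorems [14, 15]. Definition 1.1 involves *ordered* levels, which two-point information does not control. A relation between the variance of an ordered level and the number variance was proved only recently for the sine process [16].

In this paper we remove the independence assumption of Ref. [4] and treat actual billiards. The paper is organized as follows.

In Section 2 we express both statistics through level counting for any spectrum satisfying four moment conditions (Theorems 2.4 and 2.5). RDM are a special case.

In Section 3 we verify these conditions for Dirichlet rectangles. The first main result, Theorem 3.2, states that for almost every aspect ratio
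$$\{\omega^2S_L\}_\eta=1+v(L/\sqrt N)+o(1),\tag{1.2}$$
provided $N^{2/9+\epsilon}\le L\le N^{1-\epsilon}$ and $1/\min(L,\sqrt N)\ll\eta\le N^{-2/9-\epsilon}$. The function $v$ is explicit, with $v(0^+)=1$ and $v(\infty)=0$. The second main result, Theorem 3.4, states that for a random aspect ratio
$$K_L\Big(\frac\omega{2\pi}\Big)=1+\frac{1-|\langle e^{i\omega u_L}\rangle|^2}{\omega^2L}+o(1),\tag{1.3}$$
provided $N^{2/9+\epsilon}\le L\lesssim\sqrt N$ and $L^{-1}\ll\omega\lesssim1$. Together they disprove the form factor approximation for $N^{4/9+\epsilon}\le L\ll\sqrt N$ (Corollary 3.6).

In Section 4 we lower $2/9$ and $4/9$ to $0$ for random quasi-periodic boundary conditions. Appendix A contains the fourth moment bound behind the exponent $2/9$. It rests on the square function estimate of Guth, Wang and Zhang [17].

We do not prove the 1/2 law at a fixed frequency, and beyond $\omega L=N^c$, for a small $c>0$, our power spectrum results are band averages.

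*Notation.*—The parameters $L,\omega,\eta$ may depend on $N\to\infty$. We write $A\ll B$ for $A/B\to0$, and $A\lesssim B$ for $A=O(B)$. Both $A\preceq B$ and $A=O_*(B)$ mean $A=O(N^\delta B)$ for every $\delta>0$. *Negligible* means $O(N^{-C})$ for every $C$. Finally, $e(y)=e^{2\pi iy}$ and $\mathbb E$ is the ensemble average.

## 2. Power spectrum and form factor for truncated regular spectra

### 2.1. Regular spectra

Put
$$B(x)=\#\{j:\varepsilon_j\le x\}-x,\qquad X_t(x)=B(x+t)-B(x),\qquad Y_t(x)=\int_{(x,x+t]}e^{i\omega y}\,dB(y),$$
and let $\|F\|^2=N^{-1}\mathbb E\int_{N/2}^{5N/2}|F|^2dx$. In this section these norms are applied only at points of $[N-o(N),2N+o(N)]$, so shifts by $o(N)$ are harmless.

**Definition 2.1.** A spectrum, possibly depending on $N$, is *$\gamma$-regular with number variance $V$* if $0\le V(t)\lesssim t$ and for every $\epsilon>0$ there is $c\in(0,\epsilon]$ such that, for $t\le N$:

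- **(R1)** $|B(x)|\lesssim N^{1/3}$ on $[N/4,4N]$, uniformly over the ensemble;
- **(R2)** $\|X_t\|^2\preceq t$ for $t\ge1$;
- **(R3)** $\|X_t\mathbf 1_{|X_t|>tN^{-c}}\|^2\lesssim tN^{-c}$ for $t\ge N^{\gamma+\epsilon}$;
- **(R4)** $N^{-1}\mathbb E\int_{N+j}^{2N+j}X_t^2dx=V(t)+O(tN^{-c})$ for $t\ge N^{\gamma+\epsilon}$ and $0\le j\le N^{1-\epsilon}$. ■

These conditions persist when $c$ is decreased. Throughout Section 2 the spectrum is $\gamma$-regular, $\epsilon$ and $0<\nu\le c/8$ are fixed, and
$$\ell_0=\lceil N^{\gamma+2\epsilon}\rceil,\qquad N^{\gamma+3\epsilon}\le L\le N^{1-\epsilon}.$$

### 2.2. From energy windows to ordered levels

Let $\ell_0\le\ell\le L$ and $h=\ell N^{-2\nu}$. We couple $M$ to the energy $x=\varepsilon_M-hU$, where $U$ is independent and uniform on $(0,1)$. Given the spectrum, $x$ has density $w/N$, with
$$w(x)=h^{-1}\#\{N<M\le2N:\ x<\varepsilon_M\le x+h\}\le1+X_h(x)/h.$$
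By (R1), $|\varepsilon_j-j|\lesssim N^{1/3}$. Hence there is an *edge zone* of length $O(h+N^{1/3})$ around $N$ and $2N$ outside which $w=(1+X_h/h)\mathbf 1_{[N,2N]}$.

Let $\mathcal G$ be the set of $x$ with $|X_h|\le hN^{-\nu}$ and $|X_t|\le h/4$ for $t=\ell-h,\ \ell,\ \ell+2h$. On $\mathcal G$ we have $w\le2$, and $1+X_h/h=1+O(N^{-\nu})$.

**Lemma 2.2.**

(a) If $x\in\mathcal G$, then $x+\ell-h<\varepsilon_{M+\ell}\le x+\ell+2h$ and $|u_\ell|\le2h$.

(b) $\|\mathbf 1_{\mathcal G^c}\|^2+\langle\mathbf 1_{\mathcal G^c}\rangle\lesssim N^{-4\nu}/\ell$ and $\|X_\ell\mathbf 1_{\mathcal G^c}\|^2+\langle u_\ell^2\mathbf 1_{\mathcal G^c}\rangle\lesssim\ell N^{-4\nu}$.

(c) If $\|Y_t\|^2\preceq t$ for $1\le t\le\ell$, then
$$\Big\langle\mathbf 1_{\mathcal G}\Big|\int_{(\varepsilon_M,\varepsilon_{M+\ell}]}e^{i\omega y}dB(y)-Y_\ell(x)\Big|^2\Big\rangle\preceq h.$$
In particular, taking $\omega=0$, $\langle\mathbf 1_{\mathcal G}|u_\ell+X_\ell(x)|^2\rangle\preceq h$.

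*Proof.* (a) Let $n$ be the number of levels up to $x$. Then $n<M\le n+5h/4$. There are at most $n+\ell-3h/4$ levels up to $x+\ell-h$, and at least $n+\ell+7h/4$ up to $x+\ell+2h$.

(b) Chebyshev's inequality and (R3) with exponent $8\nu$ bound $\|\mathbf 1_{\mathcal G^c}\|^2$. Splitting at $|X_\ell|=h$ then bounds $\|X_\ell\mathbf 1_{\mathcal G^c}\|^2$. The inequality $w\le2+h^{-2}X_h^2\mathbf 1_{X_h>h}$ bounds $\langle\mathbf 1_{\mathcal G^c}\rangle$.

Since $u_\ell\ge-\ell$, it remains to treat $u_\ell>7\ell$. Suppose $\varepsilon_{M+\ell}-\varepsilon_M>2t$ with $t\ge4\ell$. Then $X_t(y)<-t/2$ for all $y\in[\varepsilon_M,\varepsilon_M+t]$, and each $y$ arises from at most $\ell$ values of $M$. This event therefore has probability at most
$$\frac\ell t\,\|\mathbf 1_{X_t<-t/2}\|^2\lesssim\frac{\ell N^{-8\nu}}{t^2}.$$
By (R1), only $t=o(N)$ can occur. Summing over dyadic $t$ gives $\langle u_\ell^2\mathbf 1_{u_\ell>7\ell}\rangle\lesssim\ell N^{-8\nu}\log N$.

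(c) By (a), the difference is at most $Y^*(x)+2Y^*(x+\ell-h)$, where $Y^*=\sup_{t\le3h}|Y_t|$. We use the Rademacher–Menshov argument. Expand $\lfloor t\rfloor$ in binary, and note that $dB$ has total variation $X_1+2$ on a unit interval. This gives
$$Y^*(x)^2\lesssim\log N\sum_{2^m\le3h}\ \sum_{0\le i\le3h/2^m}|Y_{2^m}(x+i2^m)|^2+\sum_{0\le i\le3h}(X_1(x+i)+2)^2.$$
The mean of the right side is $O_*(h)$, and $w\le2$ on $\mathcal G$. □

**Proposition 2.3.** For $0\le j\le k\le L$,
$$D_{jk}:=\operatorname{var}[u_k-u_j]=V(k-j)+O_*\big((k-j)N^{-\nu}+\ell_0\big),\tag{2.1}$$
$$\langle|e^{i\omega u_j}-1-i\omega u_j|^2\rangle^{1/2}\lesssim\omega\sqrt L\,(1+\omega L)N^{-2\nu}.\tag{2.2}$$

*Proof.* On $\mathcal G$ we have $|X_\ell|\lesssim\min(h,N^{1/3})$, so the edge zone contributes $O(hN^{-1/3})$ to $\langle X_\ell^2\mathbf 1_{\mathcal G}\rangle$. Lemma 2.2 and (R4) give $\langle u_\ell^2\rangle=V(\ell)+O_*(\ell N^{-\nu})$.

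The sum over $M$ of $u_\ell=B(\varepsilon_M)-B(\varepsilon_{M+\ell})$ telescopes. Hence $|\langle u_\ell\rangle|\lesssim\min(\ell N^{-2/3},N^{1/3})$, and $\langle u_\ell\rangle^2\lesssim\ell N^{-1/3}$.

The same argument with $M+j$ in place of $M$ proves (2.1) for $k-j\ge\ell_0$. A shorter increment is a difference of two increments with lengths in $[\ell_0,2\ell_0]$, so its mean square is $O(\ell_0)$.

For (2.2), use $|e^{iy}-1-iy|\le|y|\min(2,|y|)$. Apply Lemma 2.2(a, b) if $j\ge\ell_0$, and $\ell_0\lesssim LN^{-8\nu}$ otherwise. □

### 2.3. Power spectrum

**Theorem 2.4.** (i) If $0<\omega L\le N^{\nu/3}$, then
$$\omega^2S_L(\omega)=\frac{\omega^2}{2L}\sum_{j,k=1}^L\big(V(j)+V(k)-V(|j-k|)\big)e^{i\omega(j-k)}+o(1).$$

(ii) If $L^{-1}\ll\eta\le N^{-\gamma-3\epsilon}$ and $V(t)\sim t$ for $t\asymp1/\eta$, then
$$\{\omega^2S_L\}_\eta=1+V(L)/L+o(1).$$

*Proof.* We have $2\operatorname{cov}(u_j,u_k)=D_{0j}+D_{0k}-D_{jk}$, with $D_{kj}=D_{jk}$. Part (i) follows from (2.1), with error $O_*((\omega L)^2N^{-\nu})$.

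For (ii), let $\chi$ be even, smooth and compactly supported. Put $g(y)=\int\chi(\xi)\xi^2e^{i\xi y}d\xi$ and $b_j=\sum_{k=1}^Lg(\eta(j-k))$. Then
$$\frac1\eta\int\chi\Big(\frac\omega\eta\Big)\omega^2S_L\,d\omega=\frac{\eta^2}L\sum_jD_{0j}b_j-\frac{\eta^2}{2L}\sum_{j,k}D_{jk}\,g(\eta(j-k)).$$
By (2.1) and dominated convergence, the second term, including its sign, tends to $-\frac12\int|y|g(y)dy=\int\chi$.

Poisson summation gives $\sum_{d\in\mathbb Z}g(\eta d)=0$ for small $\eta$. Hence
$$|b_j|\lesssim\eta^{-1}\big(1+\eta\min(j,L-j)\big)^{-10}.$$
Also $D_{0j}\lesssim j+1/\eta$ and $|D_{0j}-D_{0L}|\lesssim\sqrt{L(L-j+1/\eta)}$. Up to an error $O((\eta L)^{-1/2})$, we may thus drop the terms $j\le L/2$ and replace $D_{0j}$ by $D_{0L}$ in the others. Finally, $b_j=b_{L+1-j}$ and
$$\eta^2\sum_jb_j=\int\chi(\xi)(\eta\xi)^2\frac{\sin^2(\eta L\xi/2)}{\sin^2(\eta\xi/2)}d\xi\longrightarrow2\int\chi.$$
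So the first term is $(V(L)/L)\int\chi+o(1)$. Since $S_L$ is even and nonnegative, we can approximate the indicator of the band from above and below. □

### 2.4. Spectral form factor

Define
$$\Psi_L(\omega)=\frac{1-|\langle e^{i\omega u_L}\rangle|^2}{\omega^2L},\qquad F_L(\omega)=\frac1{NL}\,\mathbb E\int_N^{2N}|Y_L|^2dx.$$
Here $F_L$ is the ordinary form factor of a fixed energy window.

**Theorem 2.5.** (i) If $0<\omega L\le N^{\nu/3}$, then $K_L(\omega/2\pi)=\omega^2S_L(\omega)+o(1)$ and $\Psi_L(\omega)=V(L)/L+o(1)$.

(ii) If $\omega L\ge N^{\nu/3}$, $L\lesssim\sqrt N$, and $\|Y_t\|^2\preceq t$ for $1\le t\le L$, then
$$K_L(\omega/2\pi)=F_L(\omega)+\Psi_L(\omega)+o(1).$$

*Proof.* (i) By (2.2) and Minkowski's inequality, $|\sqrt{K_L}-\omega\sqrt{S_L}|\lesssim N^{-4\nu/3}$, while $\omega\sqrt{S_L}\lesssim N^{\nu/3}$. The second claim follows from (2.1), (2.2) and $\Psi_L=\operatorname{var}[e^{i\omega u_L}]/(\omega^2L)$.

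(ii) Use the coupling with $\ell=L$ and $\nu/10$ in place of $\nu$. Then $h=LN^{-\nu/5}$ and $\omega h\ge N^{\nu/10}$. Call a quantity *small* if it is $O(LN^{-c'})$ for some $c'>0$.

Writing the sum over levels as an integral against $dB+dy$ gives
$$\sum_{j=1}^Le^{i\omega(j+u_j)}=Z_1+Z_2+\text{const},$$
$$Z_1=e^{-i\omega\varepsilon_M}\int_{(\varepsilon_M,\varepsilon_{M+L}]}e^{i\omega y}dB,\qquad Z_2=e^{i\omega L}\,\frac{e^{i\omega u_L}-1}{i\omega}.$$
Here $\operatorname{var}Z_2=L\Psi_L$, $|Z_1|\le2L+|u_L|$ and $|Z_2|\le|u_L|$. By Lemma 2.2, $Z_1$ and $Z_2$ differ from
$$\tilde Z_1=\mathbf 1_{\mathcal G}\,e^{-i\omega\varepsilon_M}Y_L(x),\qquad\tilde Z_2=\mathbf 1_{\mathcal G}\,e^{i\omega L}\,\frac{e^{-i\omega X_L(x)}-1}{i\omega}$$
by terms of small mean square.

We have $|Y_L|\le2L+|X_L|$. The edge zone contributes $O((h+N^{1/3})L^2/N)$, which is small. So $\langle|\tilde Z_1|^2\rangle-LF_L$ is small.

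Let $H(x)$ be either $\tilde Z_2$ or $\sqrt L\,\mathbf 1_{\mathcal G}$, so that $|H|\le h$ and $\|H\|^2\preceq L$. Then
$$\langle\tilde Z_1\bar H\rangle=\frac1N\mathbb E\int Y_L\bar H\cdot\frac1h\sum_{M:\,x<\varepsilon_M\le x+h}e^{-i\omega\varepsilon_M}\,dx.$$
In $[N,2N]$ outside the edge zone, the inner sum is $\overline{Y_h(x)}+O(1/\omega)$. Apart from a small edge term, the integral is thus
$$O\big(\|Y_L\|\,\|Y_h\|+\|Y_L\|\,\|H\|/(\omega h)\big),$$
which is small. Hence $|\langle\tilde Z_1\rangle|^2$ and $\operatorname{cov}(\tilde Z_1,\tilde Z_2)$ are small. □

**Remark 2.6.** Place $P$ independent uniform points on a circle of length $P$, repeat them periodically, and take $N=P^3$. Seen from a typical level, this is an RDM spectrum of dimension $P-1$. The counts are binomial, so it is $0$-regular, with $V(t)=t(1-t/P)$ for $t\le P$. Also $\|Y_t\|^2\lesssim t$, and $F_L\to1$ if $\omega L\to\infty$. For $P^\epsilon\le L<P$, Theorems 2.4 and 2.5 and the normal limit of $u_L$ recover (1.1), with the power spectrum band averaged at frequencies below $P^{-\epsilon}$. ■

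## 3. Rectangular billiards: Spectral statistics of truncated sequences

### 3.1. Unfolding, periodic orbits and regularity

The Dirichlet rectangle of area $4\pi$ and squared aspect ratio $\alpha=e^{4s}$ has levels $\pi r_p^2/4$, where
$$r_p^2=n^2e^{-2s}+m^2e^{2s},\qquad p=(n,m),\quad n,m\ge1.$$
They are simple for irrational $\alpha$. Weyl's law unfolds them to $\varepsilon_p=\frac\pi4r_p^2-r_p\cosh s$. The inverse map is
$$r(x)=\frac2\pi\Big(\cosh s+\sqrt{\pi x+\cosh^2s}\Big).$$
By *the ensemble* we mean that $\alpha$ is uniform in a fixed compact subinterval of $(0,\infty)$. For an individual billiard, only $M$ is averaged.

For $k=(a,b)\in\mathbb N_0^2\setminus\{0\}$, let $|k|_s^2=a^2e^{2s}+b^2e^{-2s}$. Let $\mu_k=1$ if $ab\ne0$ and $\mu_k=1/2$ otherwise. Define
$$\rho(u)=\frac{16}{u^2}\,\mathbb E\sum_{u^2\le4\pi|k|_s^2\le2u^2}\mu_k^2.$$
This function is even and bounded, vanishes near $0$, and tends to $1$ at infinity. Put
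$$\mathcal V_\kappa[f]=\frac1{2\pi}\int_{\mathbb R}\Big|\int_0^1f(y)e^{-i\xi y}dy\Big|^2\rho(\xi/\kappa)\,d\xi,\qquad v(\kappa)=\mathcal V_\kappa[1],\qquad\mathcal S_\kappa(\Omega)=\mathcal V_\kappa[e^{i\Omega y}-e^{i\Omega}].$$
Then $v(\kappa)\to1$ as $\kappa\to0$, and $v(\kappa)\lesssim1/\kappa$.

**Proposition 3.1.** The ensemble, and almost every individual billiard, is $\frac29$-regular with $V(t)=t\,v(t/\sqrt N)$.

Conditions (R1), (R2) and (R4) are classical in substance; compare [12]. The new statement is (R3).

*Proof.* We first treat the ensemble. Let $R$ be the power of two in $[\sqrt N,2\sqrt N)$.

*Step 1: trace formula.*—Let $\mathcal M(r)$ count all $p\in\mathbb Z^2$ with $r_p\le r$. Removing the points on the axes gives $B(x)=\frac14(\mathcal M(r)-\pi r^2)+O(1)$ at $r=r(x)$. The classical bound $\mathcal M(r)-\pi r^2=O(r^{2/3})$ is (R1).

Smooth the disc at scale $1/R$ with a radial probability density $\psi\in C_c^\infty$. Poisson summation and the asymptotics of $J_1$ show that the smoothed version of $B$ is $\tilde B+O(1)$, where
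$$\tilde B(x)=\operatorname{Re}\sum_k\frac{\mu_k\sqrt r\,\hat\psi(|k|_s/R)}{\pi|k|_s^{3/2}}\,e\big(r|k|_s-\tfrac38\big).\tag{3.1}$$
By monotonicity of the count, for some constant $C$,
$$\tilde B(x-C)-C\le B(x)\le\tilde B(x+C)+C.\tag{3.2}$$

*Step 2: mean squares.*—A *block sum of size $T$* is
$$G=\sum_{k\in\mathcal K}c_k(r,s)\,e(r|k|_s),\qquad\mathcal K\subset\{T\le\max(a,b)<2T\},$$
where $\mathcal K$ is independent of $r,s$, and $|(R\partial_r)^i\partial_s^jc_k|\le C_{ijA}(1+T/R)^{-A}$ for all $i,j,A$. Let $\|G\|_p^p=R^{-1}\mathbb E\int_{r\asymp R}|G|^pdr$. Sizes $T>R^2$ are negligible.

The terms of (3.1) with $k\in\mathcal K$ add up to $R^{1/2}T^{-3/2}\operatorname{Re}G$, and their $x$-derivative is $(RT)^{-1/2}\operatorname{Re}G'$, for block sums $G,G'$. Their increment over length $t$ therefore has $L^p$ norm
$$\lesssim\min\big(\sqrt{R/T},\sqrt t\,\big)\,T^{-1}\max(\|G\|_p,\|G'\|_p).\tag{3.3}$$

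Next we claim that
$$\mathbb E\sum_{\substack{k\ne k'\\|k|,|k'|\lesssim T}}\min\Big(1,\frac1{R\,\big||k|_s-|k'|_s\big|}\Big)\preceq\frac{T^3}R.\tag{3.4}$$
Put $A=a^2-a'^2$ and $A'=b^2-b'^2$. By symmetry, assume $|A|\ge|A'|$, so that $A\ne0$. The event $||k|_s-|k'|_s|\le\delta$ has probability $O(T\delta/|A|)$. By the divisor bound, each $A$ accounts for $O_*(|A|+T)$ pairs. The expected number of pairs within $\delta$ is thus $O_*(T^3\delta)$, and a dyadic sum over $\delta$ proves (3.4).

Integration by parts in $r$ now gives
$$\|G\|_2^2\preceq(|\mathcal K|+T^3/R)(1+T/R)^{-1}\lesssim T^2.\tag{3.5}$$
By (3.2) and (3.3), $\|B-\tilde B\|\preceq1$, and (R2) follows.

*Step 3: number variance.*—Let $1\le t\le N^{5/8}$, and let $T_1\asymp Rt^{-3/5}$ be a power of two. By (3.3), the blocks with $T\ge T_1$ contribute $O_*(t^{3/10})$ to $X_t$ in norm. The others give $\operatorname{Re}\sum g_k(x)e(r(x)|k|_s)$, with
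$$g_k=\frac{\mu_k\hat\psi(|k|_s/R)\,e(-3/8)}{\pi|k|_s^{3/2}}\Big[\sqrt{r(x+t)}\,e\big(|k|_s(r(x+t)-r(x))\big)-\sqrt{r(x)}\Big].$$
Both the supremum and the total variation of $g_k$ are $O(t(R|k|)^{-1/2})$. By (3.4) and integration by parts, all oscillating terms in the mean square add up to $O_*(t^2T_1^2/R^2)=O_*(t^{4/5})$.

The remaining term is the mean of $\frac12\sum|g_k|^2$. With $l_k=2\sqrt\pi|k|_s$, define $g_k^0\ge0$ by
$$\tfrac12(g_k^0)^2=\frac{8\mu_k^2\sqrt x}{\pi l_k^3}\,\big|e^{il_kt/\sqrt x}-1\big|^2.$$
Taylor expansion gives
$$\big||g_k|-g_k^0\big|\lesssim g_k^0|k|/R+t^2N^{-1}(R|k|)^{-1/2}.$$
These errors, and the omitted tail of $(g^0_k)$, have $\ell^2$ norm $O(t^{3/10})$. Also $\sum(g_k^0)^2\lesssim t$.

The substitution $\xi=l_k/\sqrt x$ yields
$$\frac1N\mathbb E\int_N^{2N}\frac12\sum_k(g_k^0)^2dx=\frac1{2\pi}\int_{\mathbb R}\frac{|e^{i\xi t}-1|^2}{\xi^2}\,\rho(\sqrt N\xi)\,d\xi=V(t).\tag{3.6}$$
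So (R4) holds with error $O_*(t^{4/5}+tj/N)$. For $t>N^{5/8}$ both sides are $O_*(R)=O_*(t^{4/5})$.

*Step 4: large deviations.*—Let $t\ge N^{2/9+\epsilon}$, and fix a small rational $\lambda>0$. Let $X''$ be the increment of the blocks with $T\le R^{1+\lambda}/t$. In those blocks with $T>R^\lambda$, we first delete the points with $\min(a,b)<R^{-\lambda}T$. All these blocks have $T\le R^{5/9}$.

By (3.3) and (3.5), $X'=X_t-X''$ satisfies $\|X'\|^2\preceq tR^{-\lambda}$. For $T\le R^\lambda$ use $|G|\lesssim T^2$, and for larger $T$ use Proposition A.2. With an absolute constant $C$, this gives
$$\|X''\|_4^4\preceq R^{C\lambda}t^2(R/t)^{4/5}\lesssim R^{C\lambda}N^{-\epsilon}t^3.$$
Now apply
$$X_t^2\mathbf 1_{|X_t|>y}\le4X'^2+16X''^4/y^2\tag{3.7}$$
with $y=tN^{-c}$. Choosing $\lambda$, and then $c$, small enough proves (R3).

*Step 5: individual billiards.*—The average over $s$ was used only in (3.4) and Proposition A.2. For each $R$ and $\lambda$, these bound the means of $O(\log R)$ nonnegative functions of $s$. Since $R$ runs through the powers of two, Markov's inequality and the Borel–Cantelli lemma give the same $O_*$ bounds for almost every $s$. □

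### 3.2. Power spectrum of truncated sequences

**Theorem 3.2.** Fix $\epsilon>0$, let $N^{2/9+\epsilon}\le L\le N^{1-\epsilon}$, and put $\kappa=L/\sqrt N$. The following hold for the ensemble and for almost every individual billiard.

(i) There is $c>0$ such that, for $0<\omega L\le N^c$, both $\omega^2S_L(\omega)$ and $K_L(\omega/2\pi)$ equal $\mathcal S_\kappa(\omega L)+o(1)$.

(ii) If $1/\min(L,\sqrt N)\ll\eta\le N^{-2/9-\epsilon}$, then $\{\omega^2S_L\}_\eta=1+v(\kappa)+o(1)$.

*Proof.* Apply Section 2 with $\epsilon/3$. Part (ii) is Theorem 2.4(ii), since $v(t/\sqrt N)\to1$ for $t\asymp1/\eta$.

By (3.6) and polarization, the main term in Theorem 2.4(i) is $\mathcal V_\kappa[f(L\,\cdot)]$, where
$$f(y)=\omega\sum_{y\le j\le L}e^{i\omega j}=i(e^{i\omega y}-e^{i\omega L})+O(\omega).$$
Since $\rho$ is bounded and $\omega\to0$, this is $\mathcal S_\kappa(\omega L)+o(1)$. Theorem 2.5(i) gives the form factor. □

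*Discussion.*—For $L\ll\sqrt N$, Plancherel's theorem gives $\mathcal S_\kappa(\Omega)\to2(1-\sin\Omega/\Omega)$, and the band average tends to $2$. These are the laws of Ref. [4] with $\alpha_L=0$. For $L\gg\sqrt N$ the band average tends to $1$, which is the low-frequency 1/4 law. Thus $v(L/\sqrt N)$ plays the part of $1-\alpha_L$ in the band average. In a billiard, the crossover occurs at Berry's saturation scale $\sqrt N$.

### 3.3. Spectral form factor of truncated sequences

**Lemma 3.3.** For the ensemble, let $0\le\omega\lesssim1$ and $1\le t\lesssim\sqrt N$. Then $\|Y_t\|^2\preceq t$. If moreover $\omega t\ge N^c$ for a fixed $c>0$, then $F_t(\omega)\to1$.

*Proof.* Let $f$ have total variation $v_f$ and be supported in an interval of length $h\ge1$. Integration by parts and (R2) give $\|\int f(y-x)dB(y)\|\preceq v_f\sqrt h$.

Fix $\lambda>0$. If $\omega t\le4N^\lambda$, this bounds $\|Y_t\|$ by $O_*(N^\lambda\sqrt t)$. Otherwise set $h=N^\lambda/\omega$. Replace $\mathbf 1_{[0,t]}$ by a smooth $\zeta$ supported in $[0,t]$, equal to $1$ on $[h,t-h]$, with $\zeta^{(j)}\lesssim h^{-j}$. This costs $O_*(N^\lambda\sqrt h)$ in norm, and $\int\zeta(y)e^{i\omega y}dy$ is negligible.

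The mean square of the smoothed sum, with smooth weights $W_1(s)W_2(x/N)$, is then, up to a negligible error,
$$\frac1N\sum_{p,q}\int W_1(s)\,e^{i\omega\Delta}\int W_2\Big(\frac{\varepsilon_q-y}N\Big)\zeta(y+\Delta)\zeta(y)\,dy\,ds,\qquad\Delta=\varepsilon_p-\varepsilon_q.\tag{3.8}$$
By (R1), the diagonal gives $(\int W_1\int W_2+o(1))\int\zeta^2$.

For $p=(n,m)\ne q=(n',m')$, put $A=n^2-n'^2$, $A'=m^2-m'^2$ and $J=|A|+|A'|$. Then
$$\Delta=(Ae^{-2s}+A'e^{2s})\Big(\frac\pi4-\frac{\cosh s}{r_p+r_q}\Big).$$
Since $r_p,r_q\asymp R$, all $s$-derivatives of $\Delta$ are $O(J)$, while $|\Delta|+|\Delta'|\gtrsim J$ and $|\Delta'|+|\Delta''|\gtrsim J$.

If $J\ge Ct$ with $C$ large, then $|\Delta'|\gtrsim J$ on the support. Each integration by parts in $s$ gains a factor $1/(\omega h)$, so these pairs are negligible.

If $J<Ct$, the amplitude and its derivative are $O(t)$, and van der Corput's lemma bounds the integral by $O(t(\omega J)^{-1/2})$. By the divisor bound, $O_*(RJ_0)$ pairs have $J\le J_0\lesssim R$. These pairs contribute $O_*(t(\omega t)^{-1/2})$ to (3.8).

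As $\lambda$ is arbitrary, the first claim follows. For the second, take $\lambda=c/4$ and approximate the sharp weights from above and below. □

**Theorem 3.4.** For the ensemble, let $N^{2/9+\epsilon}\le L\lesssim\sqrt N$ and $L^{-1}\ll\omega\lesssim1$. Then
$$K_L(\omega/2\pi)=1+\Psi_L(\omega)+o(1).$$
In particular, $K_L(\omega/2\pi)\to1$ if $\omega\gg L^{-1/2}$.

*Proof.* For $\omega L\ge N^{\nu/3}$, combine Theorem 2.5(ii) with Lemma 3.3.

For smaller $\omega$, use Theorems 2.5(i) and 3.2(i). It suffices to show $\mathcal S_\kappa(\Omega)=1+v(\kappa)+o(1)$ as $\Omega\to\infty$ with $\kappa$ bounded. The Fourier transform of $e^{i\Omega y}\mathbf 1_{[0,1]}$ concentrates near $\xi=\Omega$, where $\rho(\xi/\kappa)\to1$, and the cross term tends to $0$. □

**Corollary 3.5.** For the ensemble, let $L=N^{1/2-o(1)}$, $L\ll\sqrt N$ and $L^{-1}\ll\omega\lesssim1$. Then
$$K_L(\omega/2\pi)=1+\frac{1-e^{-\omega^2L}}{\omega^2L}+o(1).$$

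This is the form factor law (1.1) with $\alpha_L=0$.

*Proof.* By Proposition 2.3, $\langle u_L^2\rangle/L\to1$. If $u_L/\sqrt L$ is asymptotically standard normal, its square is uniformly integrable, and $\Psi_L$ has the stated form uniformly in $\omega$. By Lemma 2.2, it suffices to prove normality of $X_L(x)/\sqrt L$ for $x$ uniform on $[N,2N]$. We use the moment method of Refs. [14, 15].

By (3.3), we may truncate the sum $\operatorname{Re}\sum g_ke(r|k|_s)$, taken with $t=L$, at $\max(a,b)<T_2$. Here $T_2=N^{o(1)}$ and $\kappa T_2\to\infty$, and the error is $o(\sqrt L)$ in norm.

Write $k=mk_0$ with $k_0$ primitive. The $j$-th moment has $N^{o(1)}$ terms with phases $e(r\Phi)$, where $e^s\Phi=\sum n_i\sqrt{\alpha a_i^2+b_i^2}$ runs over at most $j$ distinct primitive vectors. These square roots have distinct branch points, so they are linearly independent as functions of $\alpha$.

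If some $n_i\ne0$, the product over all choices of signs is therefore a nonzero integer polynomial in $\alpha$ of bounded degree. It exceeds $N^{-1/4}$ in modulus outside a set of measure $O(N^{-c_j})$ around its roots, with $c_j>0$. Off that set $|\Phi|\ge N^{-1/4-o(1)}$, and integration over $x$ saves a power of $N$. So, asymptotically, the moments are those obtained by making the phases $e(r|k_0|_s)$ independent and uniform.

In that model we have a sum of independent centered terms. Their total variance is $\frac12\sum|g_k|^2\sim L$, by a Riemann sum. From $|g_k|\lesssim\sqrt R|k|^{-3/2}\min(1,\kappa|k|)$, the term indexed by $k_0$ is $O(\sqrt L/|k_0|)$. For fixed $k_0$ its variance is $O(L\kappa\log(1/\kappa))=o(L)$. All normalized cumulants of order at least three thus tend to $0$. □

### 3.4. Status of the form factor approximation

**Corollary 3.6.** Fix $\epsilon>0$, and let $N^{4/9+\epsilon}\le L\ll\sqrt N$ and $L^{-1/2}\ll\eta\le N^{-2/9-\epsilon/4}$. For the ensemble,
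$$\{\omega^2S_L\}_\eta\to2,\qquad\{K_L(\omega/2\pi)\}_\eta\to1.$$
Given such sequences $L(N)$ and $\eta(N)$, almost every individual billiard satisfies $\{\omega^2S_L\}_\eta\to2$ and $\liminf_N\{K_L(\omega/2\pi)\}_\eta\le1$.

*Proof.* All claims but the last follow from Theorems 3.2 and 3.4. The ensemble variance is at least the mean of the individual variances. By Fatou's lemma, the average of the lower limit over any interval of $\alpha$ is at most $1$. Lebesgue's differentiation theorem finishes the proof. □

**Remark 3.7.** For $L\ll\sqrt N$, the two statistics separate only at frequencies of order $L^{-1/2}\gg N^{-1/4}$. Seeing this requires (R3) with $\gamma<1/4$. Pointwise bounds cannot provide it: (R1) gives $\gamma=1/3$, and even the conjectured $|B|\preceq N^{1/4}$ would give only $\gamma=1/4$. We do not claim that $2/9$ is optimal. ■

## 4. Rectangles with quasi-periodic boundary conditions

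Fix any aspect ratio, and impose Bloch phases $\phi$ uniform in $[0,1)^2$. The levels are $\varepsilon_p=\pi r_{p+\phi}^2$ with $p\in\mathbb Z^2$. They are already unfolded, and are almost surely simple. Define $v$ and $\mathcal S_\kappa$ as before, using
$$\rho(u)=u^{-2}\,\#\{k\in\mathbb Z^2:\ u^2\le\pi|k|_s^2\le2u^2\}.$$

**Theorem 4.1.** For this ensemble, Theorems 3.2 and 3.4 and the ensemble statement of Corollary 3.6 hold with $2/9$ and $4/9$ replaced by $0$.

*Proof.* Now $r=\sqrt{x/\pi}$. Formula (3.1) holds with $k\in\mathbb Z^2\setminus\{0\}$, $\mu_k=1$, and $k\cdot\phi$ added to the phase. The bounds (R1), (3.2) and (3.3) are unchanged.

Parseval's identity in $\phi$ gives $\|G\|_2\lesssim T$, hence (R2). It also removes all oscillating terms in Step 3, except those with phase $e(2r|k|_s)$, which are bounded as before. The diagonal has $l_k=\sqrt\pi|k|_s$ and coefficient $\sqrt x/(2\pi l_k^3)$. This gives (3.6) with the new $\rho$, and hence (R4). Compare [18] for variances under random translations.

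In the fourth moment, the average over $\phi$ forces $k_1+k_2=k_3+k_4$. Integration by parts in $r$ and Lemma A.1 then give $\|G\|_4^4\preceq T^4$ for $T\le R$. Step 4, with no points deleted, yields $\|X''\|_4^4\preceq t^2$. By (3.7), the spectrum is $0$-regular.

Finally consider Lemma 3.3. For fixed $d=p-q\ne0$, the sum over $p$ and the average over $\phi$ combine into an integral over $\mathbb R^2$. On it $\Delta$ is affine, with gradient $\asymp|d|$. Each integration by parts gains $1/(\omega h)$, so all off-diagonal terms are negligible. The proofs of Theorems 3.2 and 3.4 and Corollary 3.6 now apply unchanged. □

## Appendix A. Fourth moment of periodic orbit sums

We use Theorem 1.1 of Ref. [17]. Let $\hat F$ be supported in the $\delta$-neighborhood of the cone $\{\xi_1^2+\xi_2^2=\xi_3^2,\ 1/2\le\xi_3\le1\}$. Suppose $F=\sum F_\vartheta$, with each $\hat F_\vartheta$ supported in one of the finitely overlapping sectors of angular width $\delta^{1/2}$. Then, for every $\epsilon>0$,
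$$\|F\|_{L^4(\mathbb R^3)}\le C_\epsilon\,\delta^{-\epsilon}\,\Big\|\Big(\sum|F_\vartheta|^2\Big)^{1/2}\Big\|_{L^4(\mathbb R^3)}.$$
Applying such estimates to count near-coincidences in exponential sums is an established idea; see [19].

For a quadruple of lattice vectors, write
$$z=k_1+k_2-k_3-k_4,\qquad\Phi(s)=|k_1|_s+|k_2|_s-|k_3|_s-|k_4|_s.$$

**Lemma A.1.** Let $\mathcal K\subset\{k\in\mathbb Z^2:|k|\asymp T\}$ with $1\le T\le R$. Put $D=CT\sqrt{T/R}$ for a large constant $C$, and
$$\mathcal R_{\mathcal K}(d)=\#\{k\in\mathcal K:\ k+d\in\mathcal K,\ |\det(k,d)|\le D\}.$$
For any $z$, any real $y$ and bounded $s$, the number of quadruples in $\mathcal K^4$ with this $z$ and with $|\Phi(s)-y|\le1/R$ is $O_*(\sum_d\mathcal R_{\mathcal K}(d)^2)$. Moreover,
$$\sum_{d\ne0}\mathcal R_{\mathcal K}(d)^2\preceq T^3+T^5/R.$$

*Proof.* Let $f(\phi,r)=\sum_{k\in\mathcal K}e(k\cdot\phi+r|k|_s)$. Take a Schwartz function $g$ whose Fourier transform is even, supported in $[-1,1]$, and positive inside. The count is at most a constant times
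$$\frac1R\Big|\int_{\mathbb R}\int_{[0,1]^2}|f|^4g(r/R)^4\,e(-z\cdot\phi-yr)\,d\phi\,dr\Big|\le\frac1R\iint|f|^4g(r/R)^4.$$
The last expression is a constant times $R^{-3}\|F\|_{L^4(\mathbb R^3)}^4$, where $F=g(\phi_1/R)g(\phi_2/R)g(r/R)f$.

After splitting $\mathcal K$ into $O(1)$ parts and rescaling linearly, the cited theorem applies with $\delta\asymp1/(RT)$. Two vectors $k$ and $k+d$ in one sector satisfy $|\det(k,d)|\le D$. Parseval's identity in $\phi$ therefore bounds the mean of $(\sum|f_\vartheta|^2)^2$ by $\sum_d\mathcal R_{\mathcal K}(d)^2$.

For $d=md_0$ with $d_0$ primitive, the admissible $k$ lie on $O(1+D/m)$ lattice lines parallel to $d_0$. Each line contains $O(T/|d_0|)$ of them. Summing $(1+D/m)^2T^2/|d_0|^2$ over $m|d_0|\lesssim T$ gives $O(T^3+T^2D^2\log N)$. □

**Proposition A.2.** Let $0<\lambda<1/10$. Let $G$ be a block sum of size $T\le R^{5/9}$ in which $a,b\ge R^{-\lambda}T$. For the ensemble of aspect ratios, with an absolute constant $C$,
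$$\|G\|_4^4\preceq R^{C\lambda}T^{24/5}.$$

*Proof.* Put $\theta=T^{-2/5}$, so that $T/R\le\theta^2$. Split $\mathcal K$ into $O(1/\theta)$ angular sectors $\mathcal K_\sigma$ of width $\theta$. Each has $O(\theta T^2)$ points. By Hölder's inequality, it suffices to prove
$$\sum_\sigma\|G_\sigma\|_4^4\preceq R^{C\lambda}\theta T^4.\tag{A.1}$$

*Stationary phase.*—Majorize the averages over $r$ and $s$ by smooth weights, and expand $|G_\sigma|^4$. Each quadruple has phase $e(r\Phi(s))$, with $\Phi^{(j)}\lesssim T$. Insert a smooth cutoff to $|\Phi'|\le\Lambda:=R^\lambda\sqrt{T/R}$.

On the complementary part, each integration by parts in $s$ gains $T/(R\Lambda^2)=R^{-2\lambda}$. On the remaining part, integrate by parts in $r$. Up to a negligible error, a quadruple contributes at most a constant times the measure of the set of $s$ where
$$|\Phi(s)|\le R^{\lambda-1},\qquad|\Phi'(s)|\le\Lambda.\tag{A.2}$$

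*Few values of $z$ occur.*—Fix $(a_0,b_0)\in\mathcal K_\sigma$, and put $\beta_i=a_i^2e^{2s}/|k_i|_s^2$ for $i=0,\dots,4$. Then $|\beta_i-\beta_0|\lesssim\theta$, and $\beta_i,\,1-\beta_i\gtrsim R^{-2\lambda}$. With signs $+,+,-,-$, define
$$m_j=\sum_{i=1}^4\pm|k_i|_s(\beta_i-\beta_0)^j.$$
Since $\partial_s|k_i|_s=|k_i|_s(2\beta_i-1)$, condition (A.2) gives $m_0,m_1=O(R^\lambda\theta)$. Also $m_2=O(T\theta^2)=O(T^{1/5})$.

Expand $a_ie^s=|k_i|_s\sqrt{\beta_i}$ and $b_ie^{-s}=|k_i|_s\sqrt{1-\beta_i}$ around $\beta_0$. As $\theta\le T\theta^3=T^{-1/5}$,
$$z_1e^s=-\tfrac18\beta_0^{-3/2}m_2+O(R^{C\lambda}T^{-1/5}),\qquad z_2e^{-s}=-\tfrac18(1-\beta_0)^{-3/2}m_2+O(R^{C\lambda}T^{-1/5}).$$
Eliminating $m_2$, we obtain
$$|z_1|\lesssim R^{C\lambda}T^{1/5},\qquad\big|z_2-(a_0/b_0)^3e^{8s}z_1\big|\lesssim R^{C\lambda}T^{-1/5}.\tag{A.3}$$

Let $n_\sigma(s)$ count the integer vectors $z$ satisfying (A.3). The case $z_1=0$ gives $O(R^{C\lambda})$ vectors. For $z_1\ne0$, substitute $y=(a_0/b_0)^3e^{8s}z_1$. This variable ranges over an interval on which $|y|\gtrsim R^{-3\lambda}$. The number of admissible $z_2$ is $1$-periodic in $y$, with mean $O(R^{C\lambda}T^{-1/5})$. Its integral over $s$ obeys the same bound with a larger $C$. Summing over $z_1$ gives
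$$\int n_\sigma(s)\,ds\lesssim R^{C\lambda}.$$

*Counting quadruples.*—For each $s$ and $z$, Lemma A.1 bounds the number of quadruples satisfying (A.2) by $O_*(R^\lambda\sum_d\mathcal R_{\mathcal K_\sigma}(d)^2)$. This bound does not depend on $s$. Since $\sum_\sigma\mathcal R_{\mathcal K_\sigma}(d)\le\mathcal R_{\mathcal K}(d)$,
$$\sum_\sigma\|G_\sigma\|_4^4\preceq R^{C\lambda}\Big(\sum_\sigma|\mathcal K_\sigma|^2+\sum_{d\ne0}\mathcal R_{\mathcal K}(d)^2\Big)\preceq R^{C\lambda}\big(\theta T^4+T^3+T^5/R\big).$$
The first term dominates, which proves (A.1). □
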